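# The Price of Non-Elitism in Genetic Algorithms with Rare Variation

Claude

*Autonomous unpublished manuscript*

## Abstract

A genetic algorithm with proportional selection and no elitism can lose the best chromosome it has found. We determine the worst-case cost of this loss over all positive objective functions, as the population size grows.

Suppose that the variation operators, which may be arbitrary and adaptive, fill a vanishing fraction of each generation and are eventually switched off. Then the expected peak of the population fitness is at least $1-1/e-o(1)$ times the expected best fitness ever seen. The same holds for the final population fitness if the operators do not act for too many generations. The constant $1-1/e$ is optimal.

For selection alone, the optimal constant is $0.8598\ldots$ when the initial population is arbitrary. When it is sampled independently, the optimal constant is given by a variational formula and lies between $0.9$ and $0.916$.

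## 1 Introduction

A run of a genetic algorithm can be judged by the fitness of its population or by the best chromosome it encounters. Rudolph [13] showed that these criteria differ: the canonical algorithm does not converge to the optimum, although the best solution recorded does.

Estivill-Castro [6] studied how much selection achieves without keeping such a record. For a fixed objective function $F$ and growing population size $n$, he approximates the expected population fitness $E[Av(P_t)]$ by a ratio of consecutive moments of $F$, and this ratio tends to $\max F$. For finite $n$ and selection alone, he notes that

$$\lim_{t\to\infty}E[Av(P_t)]\le E\Big[\max_{c\in P_1}F(c)\Big]. \tag{1}$$

He leaves open how small $n$ may be, and remarks that practitioners care more about the best chromosome than about the average.

We ask how far his convergence theorem can be made uniform in $F$. Inequality (1) rules out a uniform comparison with $\max F$. The natural benchmark is therefore the best fitness found in the run, and this benchmark also makes sense with mutation and crossover. We obtain the following optimal asymptotic guarantees for the ratio of expected final population fitness to expected best fitness found.

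| Operators | Initial population | Optimal constant |
|---|---|---|
| selection only | independent uniform sample | $\kappa^*\in[0.9,\,0.916)$ |
| selection only | arbitrary | $\kappa=0.8598\ldots$ |
| selection and arbitrary rare variation | either | $1-1/e=0.6321\ldots$ |

In the last row, variation fills at most about a fraction $\varepsilon\to0$ of each of $T$ generations, with $T(\varepsilon+1/n)^2\to0$. No assumption is made on the encoding, on the range of $F$, or on the gaps between its values.

The closest earlier work is that of Cerf [2]. He proves that if the best chromosome has more than one intact copy in expectation, then, with probability bounded away from zero, the mean fitness rises by a definite factor. Our Lemma 3.3 is a variant of this result. Barton and Sachdeva [1] study the ultimate gain from selection alone through a scaling limit and approximations, illustrated with Gaussian and Laplace traits. Both papers use the branching approximation that goes back to Fisher and Haldane [8], and so do we. Runtime analyses of proportional selection [4, 5] concern the time needed to find a good chromosome, whereas we ask how much of it the population keeps. We know of no earlier sharp comparison that holds for all objective functions.

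Our statements have the form of prophet inequalities [9, 10], with selection in place of an optimal gambler. The proofs borrow Moran's exponential supermartingale (see [3]), the finite-horizon law of large numbers for genetic algorithms [11], and Burkholder's method of special functions (see [12]). We prove the versions that we need.

Section 2 describes the algorithm. Section 3 states and proves the theorems. Section 4 gives practical consequences, and Section 5 discusses the limits of the results.

## 2 The genetic algorithm

Let $\mathcal S$ be a finite space of encodings and let $F:\mathcal S\to(0,\infty)$. A population $P$ is a list of $n$ chromosomes, with population fitness $Av(P)=\frac1n\sum_{c\in P}F(c)$. We write $\mathcal F_t$ for the history up to the formation of $P_t$.

**Definition 2.1** *A GA with intensity $\varepsilon\in[0,1)$ and horizon $T<\infty$ starts from an arbitrary, possibly random, population $P_1$. It forms $P_{t+1}$ in three stages.*

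1. *It chooses a number $k_t\in\{0,\dots,n\}$.*
2. *It draws $n-k_t$ chromosomes independently from $P_t$, with probabilities proportional to fitness.*
3. *It fills the other $k_t$ places with arbitrary chromosomes, called newcomers.*

*Stages 1 and 3 may use any randomized rule depending on all that has happened so far, provided that $E[e^{k_t}\mid\mathcal F_t]\le e^{\varepsilon n}$, and that $k_t=0$ for $t>T$.*

The intensity condition holds if $k_t\le\varepsilon n$ always. It also holds for the classical algorithm of [6] on strings of length $\ell$, with

$$\varepsilon=4\,Prob_{cross}+2\ell\,Prob_{mutation},$$

when this number is below 1. Indeed, the positions hit by crossover or mutation can be sampled before the parents. Their number is stochastically at most an independent sum $2\,\mathrm{Bin}(\lfloor n/2\rfloor,Prob_{cross})+\mathrm{Bin}(n\ell,Prob_{mutation})$. Selection alone is the case $\varepsilon=T=0$.

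Jensen's inequality, applied to the functions $z^h$, $\ln z$ and $(1+\ln z)^2$, which are concave on $[1,\infty)$ for $0\le h\le 1$, gives

$$E[e^{hk_t}\mid\mathcal F_t]\le e^{h\varepsilon n},\qquad E[k_t\mid\mathcal F_t]\le\varepsilon n,\qquad E[k_t^2\mid\mathcal F_t]\le(\varepsilon n+1)^2. \tag{2}$$

After the horizon the population almost surely becomes homogeneous, so the following limit exists.

**Definition 2.2** *The final fitness, the peak fitness and the best fitness of a run are*

$$L=\lim_{t\to\infty} Av(P_t),\qquad A=\sup_t Av(P_t),\qquad M=\max_t\max_{c\in P_t}F(c).$$

Thus $L\le A\le M$ and $E[L]=\lim_tE[Av(P_t)]$.

Let $q(m)$ be the extinction probability of a Galton–Watson process with Poisson offspring of mean $m$. It is the smallest root in $[0,1]$ of $q=e^{-m(1-q)}$. The survival probability $\pi(m)=1-q(m)$ is continuous and nondecreasing, and it is positive exactly when $m>1$. We set

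$$\kappa=\min_{m\ge1}\Big(\pi(m)+\frac{q(m)}m\Big)=1-\max_{0<q<1}\,q\Big(1-\frac{1-q}{\ln(1/q)}\Big)=0.8598\ldots$$

**Definition 2.3** *Let $\Lambda$ be a finite measure with finite support in $(1,\infty)$. Take a Poisson process of intensity $\Lambda$, and keep each point $m$ independently with probability $\pi(m)$. Let $M_\Lambda$ be the largest point and $L_\Lambda$ the largest point kept, each being 1 if there is no such point. Put*

$$\kappa^*=\inf_\Lambda \frac{E[L_\Lambda]}{E[M_\Lambda]}.$$

## 3 Selection keeps a fixed fraction of the best

**Theorem 3.1** *Let $\gamma>0$.*

*(a) There is $\varepsilon_0>0$, depending only on $\gamma$, such that every GA with $\varepsilon+1/n\le\varepsilon_0$ satisfies*

$$E[A]\ge(1-1/e-\gamma)\,E[M].$$

*If also $T(\varepsilon+1/n)^2\le\varepsilon_0$, then $E[L]\ge(1-1/e-\gamma)\,E[M]$.*

*(b) For all large $n$ there is a GA with an independent uniform initial population, intensity $1/n$ and horizon $O_\gamma(\ln n)$ for which*

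$$E[L]\le E[A]\le(1-1/e+\gamma)\,E[M].$$

**Theorem 3.2** *Consider selection alone, and let $n\to\infty$.*

*(a) The infimum of $E[L]/E[M]$ over all $\mathcal S$, $F$ and $P_1$ tends to $\kappa$.*

*(b) If $P_1$ is an independent uniform sample, the infimum over all $\mathcal S$ and $F$ tends to $\kappa^*$. Moreover, $0.9\le\kappa^*<0.916$.*

The guarantees rest on four steps, each with its own subsection.

1.- A fitness level held by many chromosomes is nearly reached by the population fitness.

2.- A single chromosome obtains many copies if an associated branching process survives. A moment ratio of the current population sets the mean of this process.

3.- A potential function adds up the losses over successive records, however these are produced.

4.- When the horizon is not too long, the final fitness is close to the peak.

Statements conditioned on a stopping time refer to the event that it is finite.

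### 3.1 Many copies are rarely lost

Let $Z_t(y)$ count the members of $P_t$ with fitness at least $y$, and let $Av_y(P)=\frac1n\sum_{c\in P}\min(F(c),y)$. Lowering the fitness of those members to $y$ can only reduce their chance of being drawn. Hence

$$Prob[\text{a draw from }P_t\text{ has fitness}\ge y\mid\mathcal F_t]\ \ge\ \frac{y\,Z_t(y)}{n\,Av_y(P_t)}. \tag{3}$$

If this probability is at least $p$, then (2) gives, for $0<s\le1$,

$$E[s^{Z_{t+1}(y)}\mid\mathcal F_t]\le E[e^{-(n-k_t)p(1-s)}\mid\mathcal F_t]\le e^{-(1-\varepsilon)np(1-s)}. \tag{4}$$

**Lemma 3.3** *Let $\sigma$ be a stopping time, let $y>0$ be $\mathcal F_\sigma$-measurable, and let $m>1$. Then*

$$Prob[Av_y(P_t)\le y/m\text{ for all }t\ge\sigma\mid\mathcal F_\sigma]\le q\big((1-\varepsilon)m\big)^{Z_\sigma(y)}.$$

**Proof:** Put $s=q((1-\varepsilon)m)$. While $Av_y(P_t)\le y/m$, we may take $p=mZ_t(y)/n$ in (4), and the right side becomes $s^{Z_t(y)}$. So $s^{Z_t(y)}$, stopped when $Av_y$ first exceeds $y/m$, is a bounded supermartingale. If it is never stopped, the final homogeneous population has fitness below $y$, and the supermartingale tends to 1. □

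### 3.2 The fate of one chromosome

We first build the run from Poisson processes. Call the members of $P_1$ and the newcomers *founders*, and name each by its generation and position. The potential children of an individual $v$ are named $v1,v2,\dots$ and belong to the next generation.

To every possible name $v$ attach a unit-rate Poisson process $a_{v1}<a_{v2}<\cdots$. These processes are independent of one another, of $P_1$, and of the random choices of the operators. In stage 2, every $v\in P_t$ offers its child $vj$ at time $a_{vj}/F(v)$, and the first $n-k_t$ offers are accepted. By superposition, their parents are independent proportional draws, as required. We include in $\mathcal F_t$ the processes of all names from generations before $t$.

Let $\theta_t$ be the time of the last accepted offer, or 0 if there is none. Given $\mathcal F_t$ and $k_t$, the variable $nAv(P_t)\theta_t$ is a sum of $n-k_t$ independent unit exponentials. Therefore

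$$E\big[\,|\theta_tAv(P_t)-1|\ \big|\ \mathcal F_t\big]\le\varepsilon+n^{-1/2}. \tag{5}$$

Let $\mathcal T(u,m)$ be the tree of potential descendants of $u$ obtained by using only the points in $[0,m]$ of each process. It is a Poisson Galton–Watson tree of mean $m$. Let $\xi(u,m)$ be the indicator that it is infinite. Finally, define the moment ratios

$$R_j(P)=\sum_{c\in P}F(c)^{j+1}\Big/\sum_{c\in P}F(c)^j .$$

By Cauchy–Schwarz, $Av(P)=R_0(P)\le R_1(P)\le\dots\le\max_{c\in P}F(c)$.

**Lemma 3.4** *For all $\delta,\eta\in(0,1)$ there are $b>0$ and an integer $H$ such that the following holds whenever $\varepsilon+1/n$ is small enough in terms of $\delta$ and $\eta$. Let $\tau$ be a stopping time, let $x=R_H(P_\tau)$, and let $u$ be a member of $P_\tau$ with fitness $y$. Given $\mathcal F_\tau$, each of these events has probability at most $\eta$:*

*(a) $A<(1-\delta)x$;*

*(b) $\xi(u,(1-\delta)y/x)=1$ and $A<(1-\delta)y$;*

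*(c) $Av(P_\tau)\le by$ and $A<(1-\delta)y$.*

**Proof:** Assume $\varepsilon\le\delta/2$, and put $s=q\big(\frac{1-\delta/2}{1-\delta}\big)<1$. Since $Av_y\le Av$, Lemma 3.3 gives, at every stopping time $\sigma\ge\tau$,

$$Prob[A<(1-\delta)y\mid\mathcal F_\sigma]\le s^{Z_\sigma(y)}. \tag{6}$$

Choose $K$ with $s^K\le\eta/4$. Choose $b\in(0,1)$ with $e^{-(1-s)/(2b)}\le\eta$ and $q(1/(2b))\le\eta/4$.

Next choose $H$ so that, for every $m\le1/b$, the probability that $\mathcal T(u,m)$ has between 1 and $K-1$ nodes at depth $H$ is at most $\eta/4$. To see that $H$ exists, let $q_H(m)$ be the probability that depth $H$ is empty. Fewer than $K$ nodes are all childless with probability at least $e^{-K/b}$. So the probability in question is at most $e^{K/b}(q(m)-q_H(m))$, which tends to 0 uniformly on $[0,1/b]$ by Dini's theorem.

If $Av(P_\tau)\le by$, a draw picks $u$ with probability at least $1/(nb)$. Then (4), together with (6) at time $\tau+1$, bounds the probability of $A<(1-\delta)y$ by $e^{-(1-s)/(2b)}\le\eta$. This proves (c), and also (b) in this case.

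Suppose now that $Av(P_\tau)>by$, and scale $F$ so that $y=1$. Let $\mathcal E$ be the event that no fitness in $P_\tau,\dots,P_{\tau+H}$ exceeds $1/b$. Apply Lemma 3.3 at the first violation, with level $1/b$ and $m=1/b$. This gives

$$Prob[\mathcal E\text{ fails and }A\le1\mid\mathcal F_\tau]\le\eta/4. \tag{7}$$

Let $\mu_t(r)=\frac1n\sum_{c\in P_t}F(c)^r$. The mean of $F^r$ for one draw is $\mu_t(r+1)/\mu_t(1)$. Bounding the sampling error by its standard deviation, and treating the newcomers separately, we obtain for $\tau\le t<\tau+H$

$$E\left[\Big|\mu_{t+1}(r)-\frac{\mu_t(r+1)}{\mu_t(1)}\Big|\,\mathbf 1_{\mathcal E}\ \Big|\ \mathcal F_\tau\right]\le b^{-r}(\varepsilon+n^{-1/2}). \tag{8}$$

Without errors, this recursion has the solution $\mu_{\tau+j}(r)=\mu_\tau(r+j)/\mu_\tau(j)$, which lies in $[b^r,b^{-r}]$ on $\mathcal E$. Only the errors with $r\le H$ affect $Av(P_{\tau+j})$ for $j\le H$. The recursion is uniformly continuous near this compact set of values.

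Hence Markov's inequality, applied to (5) and (8), shows the following when $\varepsilon+1/n$ is small. On $\mathcal E$, outside an event of probability at most $\eta/4$, all the numbers

$$Av(P_{\tau+j})/R_j(P_\tau)\quad(j\le H),\qquad \theta_{\tau+j}\,Av(P_{\tau+j})\quad(j<H) \tag{9}$$

are within $\delta/2$ of 1.

When this happens, $\theta_{\tau+j}\ge(1-\delta)/x$ for all $j<H$. Every node of $\mathcal T(u,(1-\delta)/x)$ down to depth $H$ is then actually born, and the mean of this tree is at most $1/b$. The event in (b) therefore requires one of four things:

- the event in (7);
- the exceptional event for (9);
- an infinite tree with fewer than $K$ nodes at depth $H$;
- $Z_{\tau+H}(1)\ge K$ together with $A<1-\delta$.

Each has probability at most $\eta/4$, the last by (6). This proves (b).

For (a), take $u$ to be a fittest member, so that $x\le y$. If $Av(P_\tau)\le by$, use (c). Otherwise use (7) and the case $j=H$ of (9). □

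### 3.3 Adding up the losses

Lemma 3.4 reduces the problem to a game. In round $i$, a level $x_i$ is secured, and a level $y_i$ is won with probability $\pi(y_i/x_i)$. An adversary chooses the levels and decides when to stop.

**Lemma 3.5** *Let $N\ge1$ be a bounded random integer. For $i\le N$, let $x_i,y_i$ be positive bounded random variables with $y_1\le\dots\le y_N$, and let $\xi_i\in\{0,1\}$. Suppose that for each $i$ a $\sigma$-field $\mathcal G_i$ determines whether $N\ge i$ and, if so, determines $x_j,y_j$ for $j\le i$ and $\xi_j$ for $j<i$. Suppose also that $Prob[\xi_i=1\mid\mathcal G_i]=\pi(y_i/x_i)$ on $\{N\ge i\}$. Then*

$$E\Big[\max_{i\le N}\max(x_i,\xi_iy_i)\Big]\ge(1-1/e)\,E[y_N].$$

**Proof:** Put $\alpha=1-1/e$ and $V=\frac{e-2}{e(e-1)}$, so that $\alpha+V<1$. We claim that

$$Vm\,\pi(m)+q(m)(1-\alpha m)\ge V\qquad\text{for all }m>1. \tag{10}$$

With $z=m\pi(m)>0$ we have $q(m)=e^{-z}$ and $m=z/(1-e^{-z})$. After multiplication by $e^z-1$, the claim reads

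$$f(z):=V(z-1)(e^z-1)+1-e^{-z}-\alpha z\ge0.$$

We have $f(0)=f(1)=0$. The derivative $f'(z)=V(ze^z-1)+e^{-z}-\alpha$ is strictly convex on $[0,\infty)$ and vanishes at 1. By Rolle's theorem it also vanishes in $(0,1)$. Its signs are therefore $+,-,+$, which proves (10).

Now let $X_0=U_0=0$ and

$$X_i=\max(X_{i-1},x_i,\xi_iy_i),\qquad U_i=\min(X_i-\alpha y_i,\ VX_i).$$

On $\{N\ge i\}$ put $v=\max(X_{i-1},x_i)$, so that $U_{i-1}\le Vv$. We show that $E[U_i\mid\mathcal G_i]\ge Vv$.

If $v-\alpha y_i\ge Vv$, this follows from $X_i\ge v$. Otherwise $m=y_i/v>(1-V)/\alpha>1$. In that case $U_i=Vy_i$ if $\xi_i=1$, and $U_i=v-\alpha y_i<Vy_i$ if $\xi_i=0$. The first outcome has probability at least $\pi(m)$, since $x_i\le v$. So (10) gives the bound.

Summing $E[(U_i-U_{i-1})\mathbf 1_{N\ge i}]\ge0$ over $i$ yields $E[X_N-\alpha y_N]\ge E[U_N]\ge0$. □

### 3.4 From the peak to the limit

**Lemma 3.6** *Let $\lambda=\varepsilon+1/n$. As $\lambda\to0$ and $T\lambda^2\to0$, we have $E[L]\ge(1-o(1))E[A]$, uniformly over all GAs.*

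**Proof:** We first show that, for every stopping time $\sigma$ and every $y>0$,

$$E\Big[1-\frac{\min(L,y)}y\ \Big|\ \mathcal F_\sigma\Big]\le\Big(1-\frac{Av_y(P_\sigma)}y+3T\lambda^2\Big)^{1/2}. \tag{11}$$

Scale so that $y=1$. Put $p_t(v)=Z_t(v)/n$ and $\Phi_t=\int_0^1(1-p_t(v))^2\,dv$. Fix $t$ and $v\in(0,1]$, and write

$$p=p_t(v),\qquad D=D(v)=\int_0^v(1-p_t(v'))\,dv'=v-Av_v(P_t).$$

By (3), a draw has fitness at least $v$ with probability at least $pv/(v-D)$, and hence at least $\tilde p=p(1+D)$. The mean and variance of $\mathrm{Bin}(n-k_t,\tilde p)$, together with (2), give

$$E[(1-p_{t+1}(v))^2\mid\mathcal F_t]\le(1-\tilde p)^2+2\lambda\tilde p(1-\tilde p)+\lambda^2 .$$

Also $(1-p)^2-(1-\tilde p)^2\ge2pD(1-\tilde p)\ge D\tilde p(1-\tilde p)$. The expected increase of the integrand of $\Phi_t$ is thus at most $(2\lambda-D)^+(1-p)+\lambda^2$. Since $dD=(1-p)\,dv$, integration gives

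$$E[\Phi_{t+1}-\Phi_t\mid\mathcal F_t]\le3\lambda^2 .$$

Apply this from $\sigma$ to $\max(\sigma,T+1)$, and use $(1-Av_1(P_t))^2\le\Phi_t\le1-Av_1(P_t)$. From then on $Av_1(P_t)$ is a submartingale, by (3), with limit $\min(L,1)$. Cauchy–Schwarz now gives (11).

Fix $x>0$ and a small $\delta\ge2\varepsilon$. Let $\sigma$ be the first time that $Av(P_t)>x$, and put $y=(1-\delta)x$. A draw from $P_\sigma$ has fitness at least $y$ with probability at least $\delta$. Let $s$ be as in (6). By (4) and Lemma 3.3, the value $Av_y$ later exceeds $(1-\delta)y$, except with probability at most $e^{-n\delta(1-s)/2}$. Applying (11) at that time, we get

$$E\Big[1-\frac{\min(L,x)}x\ \Big|\ \mathcal F_\sigma\Big]\le\delta+\sqrt{\delta+3T\lambda^2}+e^{-n\delta(1-s)/2}=:\beta^2 .$$

For $\beta<1$, Markov's inequality gives $Prob[L>(1-\beta)x]\ge(1-\beta)Prob[A>x]$. Integration over $x$ gives $E[L]\ge(1-\beta)^2E[A]$. Finally, $\beta$ becomes arbitrarily small if we fix $\delta$ small and then let $\lambda$ and $T\lambda^2$ tend to 0. □

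### 3.5 The proof of the $1-1/e$ law

**Proof of Theorem 3.1(a):** Fix $\delta\in(0,1)$ and use Lemma 3.4 with $\eta=\delta^2$. Put $\tau_1=1$. Given $\tau_i$, let $u_i$ be the first fittest member of $P_{\tau_i}$ and let $y_i$ be its fitness. Let $\tau_{i+1}$ be the first later generation containing a fitness above $y_i/(1-\delta)$.

Since $\mathcal S$ is finite, the number $N$ of finite $\tau_i$ is bounded. The geometric growth of the $y_i$ gives

$$y_N\ge(1-\delta)M,\qquad \sum_{i\le N}y_i\le M/\delta .$$

Set $x_i=R_H(P_{\tau_i})\le y_i$ and $\xi_i=\xi(u_i,(1-\delta)y_i/x_i)$.

Each $u_i$ is fitter than everything in earlier generations, so the $u_i$ are distinct founders. Fix a founder's name $u$, and reveal all the randomness except the Poisson processes of $u$ and its potential descendants. This determines whether $u_i=u$. On that event it also determines $x_j,y_j$ for $j\le i$, and $\xi_j$ for $j<i$, because different founders have disjoint trees. The conditional probability of $\xi_i=1$ is then $\pi((1-\delta)y_i/x_i)$.

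Summing over $u$, we see that Lemma 3.5 applies to the triples $(x_i,(1-\delta)y_i,\xi_i)$. So $X=\max_i\max(x_i,(1-\delta)\xi_iy_i)$ satisfies

$$E[X]\ge(1-1/e)(1-\delta)^2E[M].$$

Let $\mathcal B_i$ be the event that $A<(1-\delta)\max(x_i,\xi_iy_i)$. Then $(1-\delta)X\le A+\sum_{i\le N}y_i\mathbf 1_{\mathcal B_i}$, and Lemma 3.4 gives $Prob[\mathcal B_i\mid\mathcal F_{\tau_i}]\le2\delta^2$. Consequently

$$E[A]\ge(1-\delta)E[X]-2\delta E[M]. \tag{12}$$

Taking $\delta$ small proves the bound for $A$. Lemma 3.6 gives the bound for $L$. □

The matching example repeats one experiment, at the point of equality in (10).

**Lemma 3.7** *Run selection alone from one chromosome of fitness $m$ and $n-1$ of fitness 1, with $m>1$ fixed and $n\to\infty$. Then $Prob[L=m]\le\pi(m)+o(1)$. If $m>3/2$, the fitter chromosome takes over within $O(\ln n)$ generations with probability $\pi(m)+o(1)$.*

**Proof:** If there are $Z$ copies of it, the next count $Z'$ is $\mathrm{Bin}(n,p)$ with $p=mZ/(mZ+n-Z)$. Over any fixed number of generations, the counts converge in law to the Poisson Galton–Watson process of mean $m$. This proves the first claim. It also shows that, for any $K$, the count reaches at least $K$ in bounded time with probability at least $\pi(m)-1/K-o(1)$.

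Let $W=(n-Z)/(Z+1)$. The identity $\binom nj\frac{n-j}{j+1}=\binom n{j+1}$ gives, for $Z\ge2$,

$$E[W'\mid Z]\le\frac{1-p}p=\frac{n-Z}{mZ}\le\frac3{2m}W.$$

Start from $Z\ge K\ge2$, so that $W\le n/K$, and stop if $Z\le1$, when $W\ge(n-1)/2$. The probability of stopping is at most $4/K$. If after $t$ steps there has been neither stopping nor takeover, then $W\ge1/n$. This has probability at most $n^2(3/(2m))^t$. Take $t$ to be a large multiple of $\ln n$, and then let $K\to\infty$. □

**Proof of Theorem 3.1(b):** Let $m=e/(e-1)>3/2$. Then $q(m)=1/e$ and $\pi(m)=1/m$. Fix $J$. Let $\mathcal S$ consist of $n^2$ chromosomes of fitness 1 and one chromosome of each fitness $m,m^2,\dots,m^J$. With probability $1-o(1)$, a uniform initial population contains only fitness 1.

The operator acts only when all members have the same fitness $m^j$, with $j<J$, and fitness $m^{j+1}$ has never appeared. It then inserts one chromosome of fitness $m^{j+1}$. Thus $k_t\le1$, and the first lost newcomer ends the climb. Let the horizon be a sufficiently large multiple of $J\ln n$.

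By Lemma 3.7, for $1\le j\le J$,

$$Prob[L\ge m^j]\to m^{-j},\qquad Prob[M\ge m^j]\to m^{-(j-1)} .$$

Summing with weights $m^j-m^{j-1}$, we obtain

$$\frac{E[L]}{E[M]}\longrightarrow\frac{1+J(1-1/m)}{1+J(m-1)}. \tag{13}$$

As $J\to\infty$, the right side tends to $1/m=1-1/e$. For fixed $J$, Lemma 3.6 shows that $E[A]/E[L]\to1$. □

### 3.6 Selection alone

By Lemma 3.6, it suffices to prove the lower bounds with $A$ in place of $L$.

**Proof of Theorem 3.2(a):** In the proof of Theorem 3.1(a) we now have $N=1$ and $y_1=M$. Put $m=(1-\delta)M/x_1$. If $m<1$, then $X\ge(1-\delta)M$. Otherwise

$$E[X\mid P_1]=(1-\delta)M\big(\pi(m)+q(m)/m\big)\ge(1-\delta)\kappa M.$$

So (12) gives the lower bound. The first claim of Lemma 3.7, at the minimizing $m$, gives the upper bound. □

**Proof of Theorem 3.2(b):** *Upper bound.* Given $\Lambda$, take a space of $n^2$ chromosomes. For each atom $m$, give fitness $m$ to $\lfloor n\Lambda(\{m\})\rfloor$ of them, and give fitness 1 to the rest.

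The initial fitness values above 1 converge in law to the Poisson process of Definition 2.3. Over any fixed number $h$ of generations, their lineages converge to independent Galton–Watson processes with those values as means. Since $L$ is at most the largest fitness in generation $h$, letting $n\to\infty$ and then $h\to\infty$ gives $\limsup E[L]\le E[L_\Lambda]$. Also $E[M]\to E[M_\Lambda]$.

*Lower bound.* Fix $\delta$ and an integer $B$, and use Lemma 3.4 with $\tau=1$ and $\eta=\delta/(B+1)$. Rank $P_1$ by fitness, breaking ties with independent uniform labels. Let $u_1,\dots,u_B$ be the top $B$ members in random order, and let $Q$ be the rest. Given $Q$ and its labels, the values $F(u_j)$ are independent and identically distributed. Put

$$x'=R_H(Q),\qquad m_j=(1-\delta)^2F(u_j)/x',\qquad X=x'\max\Big(1,\ \max_j m_j\,\xi(u_j,m_j)\Big)\le M.$$

Suppose that $Av(P_1)>bM$. Then the top $B$ members contribute at most a fraction $B/(nb^{H+1})$ of $\sum_{c\in P_1}F(c)^{H+1}$. For large $n$ it follows that $x'\le R_H(P_1)\le x'/(1-\delta)$. Since $\xi(u,m)$ is nondecreasing in $m$, parts (a) and (b) of Lemma 3.4 give

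$$Prob[A<(1-\delta)X\mid P_1]\le(B+1)\eta=\delta.$$

If $Av(P_1)\le bM$, part (c) gives the same bound. Thus $E[A]\ge(1-\delta)E[X]-\delta E[M]$.

Let $\Lambda$ be $B$ times the conditional law of $m_1$, restricted to $(1,\infty)$. For $0\le h\le1$,

$$1-e^{-Bh}\le1-(1-h)^B\le(1+2/B)(1-e^{-Bh}).$$

The second inequality follows from $e^{-Bh}-(1-h)^B\le2Bh^2e^{-Bh}$ and $z^2\le e^z-1$ for $z\ge0$. Integrating tail probabilities, still conditionally on $Q$ and its labels, we get

$$E[X]\ge x'E[L_\Lambda]\ge\kappa^*x'E[M_\Lambda]\ge\frac{\kappa^*(1-\delta)^2}{1+2/B}\,E[M].$$

Remove the conditioning, and take $B$ large and $\delta$ small.

*The size of $\kappa^*$.* The fitness with survival probability $p$ is

$$g(p)=-\frac{\ln(1-p)}p=\sum_{j\ge0}\frac{p^j}{j+1}.$$

Let $\Lambda$ have mass $0.6$ at $g(0.6)$ and mass $1.4$ at $g(0.3)$. Then $E[L_\Lambda]<1.2047$ and $E[M_\Lambda]>1.3159$, so $\kappa^*<0.916$.

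For the other bound, put $w(t)=t/16+t^2/32+t^3/25$. We claim that

$$w(t)+(1-p)\,t\,w'(t)\ge(g(p)-1)(1-p/t)\qquad(0<t\le0.9,\ 0\le p<1). \tag{14}$$

Only $p=rt$ with $0\le r\le1$ needs checking. For fixed $r$, expand the left side minus the right side in powers of $t$. The coefficients of $t$ and $t^2$ are $(1-2r)^2/8$ and $(4r-3)^2(2r+1)/96$, and those of $t^4,t^5,\dots$ are nonpositive. The difference divided by $t^3$ is therefore nonincreasing, so it suffices to take $t=0.9$.

At $t=0.9$, the left side of (14) is at least $0.110+0.1943(1-p)$. The right side is concave in $p$, because its coefficients of $p^2,p^3,\dots$ are negative. It lies below its tangent at $p=2/3$, which is at most $0.104+0.1942(1-p)$. This proves (14).

Given $\Lambda$, list its atoms in decreasing order as a step function $m(a)$, giving each an interval whose length is its mass. Put $p(a)=\pi(m(a))$ and $t(a)=0.9\exp\big(-\int_0^a(1-p)\big)$. Then

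$$E[M_\Lambda]=1+\int(m-1)e^{-a}\,da,\qquad E[L_\Lambda]=1+\int(m-1)\,p\,e^{-a}\,\frac{0.9}{t}\,da .$$

Since $-\frac d{da}\big(e^{-a}w(t)\big)=e^{-a}\big(w(t)+(1-p)tw'(t)\big)$, inequality (14) gives

$$E[M_\Lambda]-\frac{E[L_\Lambda]}{0.9}=-\frac19+\int e^{-a}(m-1)\Big(1-\frac pt\Big)da\le-\frac19+w(0.9)<0 .$$

Hence $\kappa^*\ge0.9$. □

## 4 Practical implications

Theorem 3.2(b) is the asymptotically best converse of (1). For selection alone from an independent uniform sample,

$$(\kappa^*-o(1))\,E\Big[\max_{c\in P_1}F(c)\Big]\le\lim_{t\to\infty}E[Av(P_t)]\le E\Big[\max_{c\in P_1}F(c)\Big],$$

where the $o(1)$ depends only on $n$. Up to a loss of about ten percent, the question of population size in [6] is therefore a question about sampling. For example, if a fraction $p$ of $\mathcal S$ has fitness at least $y$, the limit is at least $(0.9-o(1))(1-e^{-np})y$, however large $\mathcal S$ is.

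The theorems also measure the value of recording the best chromosome, as in [13]. For large populations, the record improves the expected result by a factor of at most $1.112$ for selection from an independent sample, and at most $1.163$ for selection from any population. With rare variation, under the horizon condition, the worst-case factor tends to $e/(e-1)\approx1.582$.

A weaker guarantee needs no asymptotics.

**Corollary 4.1** *For every $n$, every horizon and every intensity $\varepsilon<1$, we have $E[A]\ge0.4(1-\varepsilon)E[M]$.*

**Proof:** Put $m=1.75/(1-\varepsilon)$, and apply Lemma 3.3 when a fitness of at least $y$ first appears. Since $\pi(1.75)>0.7$, we get $Prob[A>y/m]\ge0.7\,Prob[M\ge y]$. Now integrate over $y$. □

## 5 Discussion and final remarks

The gap between $\kappa$ and $1-1/e$ comes from adaptivity. With selection alone, the best chromosome has a single chance of being lost. An adaptive operator can keep offering improvements until one is lost. At the ratio $m=e/(e-1)$ we have $m\pi(m)=1$, so every stage of the climb contributes equally to the expectations. Lemma 3.5 shows that no strategy does more damage.

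The results have the following limits. First, the constants are asymptotic, and we give no rate of convergence. Theorem 3.1 requires rare variation, so it does not cover a crossover probability such as the $0.6$ used in [6].

Second, the bound on the final fitness needs some restriction on $T$, although we do not claim that ours is the weakest. If one very poor chromosome is inserted in every generation for long enough, its copies eventually take over. This is an extreme case of the decline studied as Muller's ratchet [7].

Third, the extremal example needs a wide range of fitness values: the ratio (13) is about $0.73$ for $J=5$ and $0.69$ for $J=10$. Its operator also remembers which chromosomes it has tried. For ordinary mutation and crossover from a uniform initial population, in the regime of Theorem 3.1, our results place the optimal constant between $1-1/e$ and $\kappa^*$. Its exact value remains open.
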